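\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\Ym}{\mathbf{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Ziv-Zakai Bound\\ with Arbitrary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
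\maketitle

\begin{abstract}
The Ziv-Zakai bound (ZZB) lower bounds the minimum mean squared error (MMSE) in terms of the error probabilities of $\M$-ary hypothesis tests. Jeong, Dytso, and Cardone proved that it holds for every input distribution. This paper gives a simpler proof of their theorem, for any prior, channel, dimension, and number of hypotheses, and with the valley-filling function. Their central computation cuts a tail probability into $2(\M-1)$ one-sided terms and reassembles these into a test. It is replaced here by a deterministic fact about rounding, whose proof takes two lines. The same argument is shown to apply when the hypotheses are neither ordered nor equally spaced.
\end{abstract}

\section{Introduction}

The minimum mean squared error (MMSE) measures how well a random parameter can be recovered from a noisy observation. It can rarely be computed, and so it is usually studied through lower bounds. The Ziv-Zakai bound (ZZB) is based on the principle that an accurate estimator can be turned into an accurate test.

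The bound originates with Ziv and Zakai~\cite{ZZ} and Chazan, Zakai, and Ziv~\cite{CZZ}. Bellini and Tartara~\cite{BT} added the valley-filling function. Bell et al.~\cite{Bell,BSEV} treated vector parameters with a density, and $\M$ hypotheses. Jeong, Dytso, and Cardone~\cite[Thm.~1]{JDC} removed the need for a density; see also~\cite{JDC2}. Their theorem is the subject of this paper.

The proof in~\cite{JDC} follows~\cite{Bell}. It starts from the two tails of the estimation error, and transforms them until the error probability of a test can be recognized. Tsang~\cite{Tsang} uses the same scheme on general parameter spaces, for $\M=2$. Other routes are available when there is a density. Routtenberg and Tabrikian~\cite{RT} recover the scalar bound from the reverse H\"older inequality. Merhav~\cite{Mer26}, building on~\cite{Mer12}, derives $\M$-ary bounds for list estimators. He starts from a decision rule, observes that a wrong decision forces a large estimation error, and integrates over the position of the hypotheses. That observation is also the usual first step in minimax theory~\cite{Tsy}. Used alone, it gives the denominator $\M$ where the ZZB has $\M-1$, and thus loses half of the bound when $\M=2$.

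\subsection{Contributions and Paper Organization}

In Section~\ref{sec:main}, we prove the theorem of~\cite{JDC}. The idea is to evaluate all $\M$ hypotheses on \emph{one} realization of the parameter and the observation, and to count the wrong decisions. The count then becomes a question about rounding. Move the points $0,1,\ldots,\M-1$ by a common amount, and round each to the nearest original point. If the amount is less than $1/2$ in magnitude, all of them return. Whatever the amount, one of the two end points returns.

The decision rule and the final integration are those of~\cite{Bell,JDC}. Starting from the rule, and the first of the two facts above, are as in~\cite{Mer26}. The second fact is familiar from pulse amplitude modulation, where an outermost symbol can be mistaken in only one direction~\cite{PS}, and it is implicit in the boundary terms of~\cite{Bell,JDC}. Our contribution is to combine the two facts before taking expectations, which makes the central computation of~\cite{JDC} unnecessary.

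In Section~\ref{sec:comp}, we list the steps that have been removed and extend the argument to arbitrary separated hypotheses. The main proof does not depend on that section.

\subsection{Notation}

We mostly keep the notation of~\cite{JDC}. The parameter $\Xm$ lies in a finite-dimensional real vector space $\Xc$, identified with $\RR^d$, with standard basis $\ev_1,\ldots,\ev_d$ and inner product $\langle\cdot,\cdot\rangle$. Its law $P_\Xm$ is arbitrary. The observation $\Ym$ lies in any measurable space $\Yc$ and is generated by a Markov kernel $P_{\Ym|\Xm}$. We write $[0:n]=\{0,\ldots,n\}$, and $\one\{\cdot\}$ for an indicator. The valley-filling function is $\Vc_t\{f(t)\}=\sup_{s\ge t}f(s)$. Whenever the conditional means are defined,
\begin{equation}
{\rm mmse}(\Xm|\Ym)=\sum_{i=1}^d\EE\big[(X_i-\EE[X_i|\Ym])^2\big].
\end{equation}

\section{ZZB with Arbitrary Inputs via Rounding}
\label{sec:main}

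We first recall the tests in terms of which the bound is stated.

\begin{definition}
\label{def:test}
For $\M\ge2$ and $\Uc=\{\uv_k\}_{k=0}^{\M-1}\subset\Xc$, let
\begin{equation}
\mu_\Uc=\sum_{k=0}^{\M-1}P_{\Xm-\uv_k},\qquad
p_k=\frac{\dd P_{\Xm-\uv_k}}{\dd\mu_\Uc},
\end{equation}
with versions $p_k\ge0$ that sum to one. For $\xv\in\Xc$, let $P_e(\xv;\Uc)$ be the smallest error probability in deciding among
\begin{equation}
\Hc_k:\ \Ym\sim P_{\Ym|\Xm}(\cdot\,|\,\xv+\uv_k),\quad k\in[0:\M-1],
\end{equation}
when $\Hc_k$ has prior probability $p_k(\xv)$. For $t>0$ and nonzero $\av\in\Xc$, let\footnote{If $\xv\mapsto P_e(\xv;\Uc)$ is not measurable, read the integral as an outer integral. The proof bounds the integrand by a measurable function, so it is unaffected.}
\begin{equation}
\mathsf{h}(t,\av,\M)=\sup_{\Uc:\ \langle\av,\uv_k\rangle=kt\ \forall k}\ 
\int P_e(\xv;\Uc)\,\dd\mu_\Uc(\xv).
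\end{equation}
\end{definition}

\subsection{General ZZB}

In the next theorem, \eqref{eq:mmse} is~\cite[Thm.~1]{JDC}, and~\eqref{eq:general} gives the more general bound of~\cite[App.~A]{JDC}.

\begin{theorem}
\label{thm:main}
For every integer $\M\ge2$, nonzero $\av\in\Xc$, and measurable $g:\Yc\to\RR$, the error $\epsilon=g(\Ym)-\langle\av,\Xm\rangle$ satisfies
\begin{equation}
\label{eq:general}
\EE[\epsilon^2]\ge\int_0^\infty\frac t2\,
\Vc_t\left\{\frac{\mathsf{h}(t,\av,\M)}{\M-1}\right\}\dd t .
\end{equation}
In particular,
\begin{equation}
\label{eq:mmse}
{\rm mmse}(\Xm|\Ym)\ge\sum_{i=1}^d\int_0^\infty\frac t2\,
\Vc_t\left\{\frac{\mathsf{h}(t,\ev_i,\M)}{\M-1}\right\}\dd t .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $r(z)$ be the point of $[0:\M-1]$ nearest to $z\in\RR$, the smaller one in a tie. For every $z$,
\begin{equation}
\label{eq:round}
\sum_{k=0}^{\M-1}\one\{r(k+z)\ne k\}\le(\M-1)\,\one\{|z|\ge1/2\}.
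\end{equation}
Indeed, all terms of the sum vanish if $|z|<1/2$, and one term always vanishes: $k=0$ if $z\le0$, and $k=\M-1$ if $z\ge0$.

Fix $s\ge t>0$ and $\Uc$ with $\langle\av,\uv_k\rangle=ks$ for all $k$. In the test at $\xv$, use the rule
$\phi_\xv(\yv)=r\big((g(\yv)-\langle\av,\xv\rangle)/s\big)$. Then
\begin{align}
&\int P_e(\xv;\Uc)\,\dd\mu_\Uc(\xv)\nonumber\\
&\overset{\rm(a)}{\le}\sum_{k=0}^{\M-1}\int
P_{\Ym|\Xm}(\phi_\xv\ne k\,|\,\xv+\uv_k)\,p_k(\xv)\,\dd\mu_\Uc(\xv)\nonumber\\
&\overset{\rm(b)}{=}\sum_{k=0}^{\M-1}\Pr\big(\phi_{\Xm-\uv_k}(\Ym)\ne k\big)\nonumber\\
&\overset{\rm(c)}{\le}(\M-1)\Pr(|\epsilon|\ge t/2).
\label{eq:chain}
\end{align}
Here, (a) holds because $P_e$ is the smallest error probability. For (b), note that $p_k\,\dd\mu_\Uc$ is the law of $\Xm-\uv_k$, and that at $\xv=\Xm-\uv_k$ the kernel is the law of $\Ym$ given $\Xm$. For (c), note that $\phi_{\Xm-\uv_k}(\Ym)=r(k+\epsilon/s)$, take the expectation of~\eqref{eq:round} at $z=\epsilon/s$, and use $s\ge t$.

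Taking the supremum over $\Uc$ and $s\ge t$ in~\eqref{eq:chain} gives
\begin{equation*}
\Vc_t\left\{\frac{\mathsf{h}(t,\av,\M)}{\M-1}\right\}\le\Pr(|\epsilon|\ge t/2).
\end{equation*}
Multiply by $t/2$ and integrate over $t>0$. By Tonelli's theorem, the right side becomes $\EE\int_0^{2|\epsilon|}(t/2)\,\dd t=\EE[\epsilon^2]$, which proves~\eqref{eq:general}. For~\eqref{eq:mmse}, take $\av=\ev_i$ and $g(\Ym)=\EE[X_i|\Ym]$, and sum over $i$.
\end{IEEEproof}

\begin{remark}
The proof of~\eqref{eq:general} uses no moment assumption and no coordinates. It therefore applies unchanged in a separable real Hilbert space. Hilbert space versions of the bound are given in~\cite{JDC2}.
\end{remark}

\section{Comparison and Extension}
\label{sec:comp}

\subsection{Comparison with the Earlier Proof}

Let $P_e^\phi(\xv;\Uc)$ be the error probability of the rule $\phi_\xv$ with $s=t$. Most of the proof in~\cite[App.~A]{JDC} is spent on the identity
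\begin{equation}
\label{eq:identity}
\Pr(|\epsilon|\ge t/2)=\frac1{\M-1}\int P_e^\phi(\xv;\Uc)\,\dd\mu_\Uc(\xv).
\end{equation}
Apart from the change of measure in (b), which both proofs need, its derivation has four steps:
\begin{enumerate}
\item split the probability into an upper and a lower tail;
\item write their sum as an average of $\M-1$ copies of itself;
\item in the $k$th copy, translate one tail by $\uv_{k-1}$ and the other by $\uv_k$, so that both thresholds become $(k-\frac12)t$;
\item regroup the $2(\M-1)$ terms by hypothesis, and match them with the error events of the first, the interior, and the last decision regions.
\end{enumerate}
Inequality~\eqref{eq:round} replaces all four. No one-sided tail appears in our proof, and neither the decision regions nor their error probabilities are computed.

Counting also takes care of ties, which matter when the error has atoms. In that case~\eqref{eq:identity} can fail as an equality.

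\noindent\textbf{Example.}
Let $X$ be uniform on $\{-1,1\}$ and let $Y$ be constant. Take $g=0$, $a=1$, $\M=t=2$, and $\Uc=\{0,2\}$. The left side of~\eqref{eq:identity} is $1$. The measure $\mu_\Uc$ has masses $\frac12,1,\frac12$ at $-3,-1,1$. The rule makes no error at $x=-3$ or $x=1$. At $x=-1$, the hypotheses are equally likely and indistinguishable. Hence the right side is $1/2$, however the tie is broken.

The theorem of~\cite{JDC} is not affected, since it needs only ``$\ge$'' in~\eqref{eq:identity}. This is the inequality that~\eqref{eq:round} gives directly, for any tie-breaking rule.

\subsection{Arbitrary Separated Hypotheses}

Steps 1--4 pair each hypothesis with its neighbors along a line. The counting argument needs only one hypothesis that is decided correctly, and the hypothesis lying farthest in the direction of the error always is. This leads to the following extension, in which $\|\cdot\|$ is the Euclidean norm.

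\begin{proposition}
\label{prop:ext}
Let $A:\Xc\to\RR^m$ be linear, let $g:\Yc\to\RR^m$ be measurable, and let $\M\ge2$ and $t>0$. If $\|A\uv_j-A\uv_k\|\ge t$ for all $j\ne k$, then
\begin{equation*}
\Pr\left(\|g(\Ym)-A\Xm\|\ge\frac t2\right)\ge
\frac{\int P_e(\xv;\Uc)\,\dd\mu_\Uc(\xv)}{\M-1}.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:ext}.
\end{IEEEproof}

\begin{remark}
The case $A=\langle\av,\cdot\rangle$ contains~\eqref{eq:chain} and allows unequal spacings. When $A$ is the identity, the proposition bounds the norm of the whole error vector. For parameters with a density, Merhav~\cite{Mer26} bounds this norm by placing the hypotheses on a lattice.
\end{remark}

\section{Conclusion}

The ZZB with arbitrary inputs follows from the rounding inequality~\eqref{eq:round}, one change of measure, and one integration. The proof also explains the two constants in the bound. The threshold is $t/2$ because a smaller error causes no wrong decision. The denominator is $\M-1$ because no error, however large, makes all $\M$ decisions wrong.

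\begin{thebibliography}{13}

\bibitem{ZZ}
J.~Ziv and M.~Zakai, ``Some lower bounds on signal parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~15, no.~3, pp.~386--391, 1969.

\bibitem{CZZ}
D.~Chazan, M.~Zakai, and J.~Ziv, ``Improved lower bounds on signal parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~1, pp.~90--93, 1975.

\bibitem{BT}
S.~Bellini and G.~Tartara, ``Bounds on error in signal parameter estimation,'' \emph{IEEE Trans. Commun.}, vol.~22, no.~3, pp.~340--342, 1974.

\bibitem{Bell}
K.~L. Bell, ``Performance bounds in parameter estimation with application to bearing estimation,'' Ph.D. dissertation, George Mason University, 1995.

\bibitem{BSEV}
K.~L. Bell, Y.~Steinberg, Y.~Ephraim, and H.~L. Van~Trees, ``Extended Ziv-Zakai lower bound for vector parameter estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~2, pp.~624--637, 1997.

\bibitem{JDC}
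M.~Jeong, A.~Dytso, and M.~Cardone, ``Functional properties of the Ziv-Zakai bound with arbitrary inputs,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023, arXiv:2305.02970.

\bibitem{JDC2}
M.~Jeong, A.~Dytso, and M.~Cardone, ``A comprehensive study on Ziv-Zakai lower bounds on the MMSE,'' arXiv:2404.04366, 2024.

\bibitem{Tsang}
M.~Tsang, ``Ziv-Zakai-type error bounds for general statistical models,'' arXiv:2306.08660, 2023.

\bibitem{RT}
T.~Routtenberg and J.~Tabrikian, ``Classes of lower bounds on outage error probability and MSE in Bayesian parameter estimation,'' arXiv:1005.0498, 2010.

\bibitem{Mer26}
N.~Merhav, ``Lower bounds for list estimation,'' arXiv:2612.38721, 2026.

\bibitem{Mer12}
N.~Merhav, ``On optimum parameter modulation-estimation from a large deviations perspective,'' arXiv:1203.4358, 2012.

\bibitem{Tsy}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

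\bibitem{PS}
J.~G. Proakis and M.~Salehi, \emph{Digital Communications}, 5th~ed. McGraw-Hill, 2008.

\end{thebibliography}

\appendices
\section{Proof of Proposition~\ref{prop:ext}}
\label{app:ext}

Put $\vv_k=A\uv_k$, and let $r(\zv)$ be the smallest index $k$ that minimizes $\|\zv-\vv_k\|$. If $\|\zv\|<t/2$, the triangle inequality gives $r(\vv_k+\zv)=k$ for every $k$. For arbitrary $\zv\in\RR^m$, choose $k$ to maximize $\langle\zv,\vv_k\rangle$. Then, for $j\ne k$,
\begin{align*}
&\|\vv_k+\zv-\vv_j\|^2-\|\zv\|^2\\
&\qquad=\|\vv_k-\vv_j\|^2+2\langle\zv,\vv_k-\vv_j\rangle>0,
\end{align*}
so $r(\vv_k+\zv)=k$. (This is the standard reason why a vertex of the convex hull has an unbounded Voronoi cell.) Therefore,
\begin{equation}
\label{eq:round2}
\sum_{k=0}^{\M-1}\one\{r(\vv_k+\zv)\ne k\}\le(\M-1)\,\one\{\|\zv\|\ge t/2\}.
\end{equation}
Steps (a) and (b) of~\eqref{eq:chain} hold for any $\Uc$ and any rule that is jointly measurable in $(\xv,\yv)$. Apply them to $\phi_\xv(\yv)=r(g(\yv)-A\xv)$. Since $\phi_{\Xm-\uv_k}(\Ym)=r(\vv_k+g(\Ym)-A\Xm)$, the expectation of~\eqref{eq:round2} at $\zv=g(\Ym)-A\Xm$ gives the claim.

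\end{document}
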